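# Lower bounds for proving optimality in random generalised assignment with linearly many machines

Claude

*Autonomous unpublished manuscript*

Dyer and Frieze showed that a generalised assignment problem with independent uniform coefficients and a fixed number of machines can usually be solved to proven optimality in polynomial time. We consider the same distribution with a large constant number of jobs per machine, where a fixed fraction of the machines have a common binding capacity and the rest are uncapacitated. Under the Barak–Kindler–Steurer hypothesis on random Boolean constraint satisfaction, we show that no such algorithm exists. Under the same hypothesis for all alphabets, the classical knapsack bound is asymptotically the best bound computable in polynomial time. For sum-of-squares relaxations up to a degree linear in the number of jobs, we prove this without any hypothesis.

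*Key words:* Generalised assignment, average-case hardness, Lagrangian relaxation, sum of squares.

## 1. Introduction

The generalised assignment problem asks for the most profitable placement of $n$ jobs on $m$ machines:

$$\max\ z=\sum_{i,j}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_j a_{ij}x_{ij}\le b_i\ \ \forall i,\qquad \sum_i x_{ij}=1\ \ \forall j,\qquad x_{ij}\in\{0,1\}.\tag{1}$$

Let $z_{IP}$ be its value and $z_{LP}$ that of its linear programming (LP) relaxation. Throughout, the $a_{ij}$ and $c_{ij}$ are independent and uniform on $[0,1]$.

For fixed $m$ and strictly feasible capacities proportional to $n$, Dyer and Frieze [11] showed that $z_{LP}-z_{IP}$ is typically $O((\log n)^2/n)$. They deduced that a solution can be found and proved optimal in polynomial time, with any prescribed probability less than one. They note that their method gives no polynomial bound once $m$ is unbounded. Later work on other random integer programs [5, 6, 8] also has exponents that grow with $m$; see [9] for a related study of decomposition methods.

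Lower bounds for random integer programs, such as Chvátal's [7], usually concern particular branching schemes. For random instances of (1) we know of no earlier lower bound against all polynomial-time algorithms, or against semidefinite hierarchies. We give one of each kind.

Fix rationals $0<\beta<\frac12$ and $0<\theta<1$. Let $n=dm$, where $d$ is a large constant integer and $m\to\infty$ with $\theta m$ integral. The first $\theta m$ machines are *tight*, with capacity $b=\beta d$. The others are *free*, with capacity $n$. Feasibility is therefore never in doubt.

A *bounding algorithm* reads binary digits of the data and always returns a number $\hat z\ge z_{IP}$. A standard bound is the *knapsack bound* $z_{KN}$, obtained from the LP by replacing each capacity constraint by the convex hull of its zero-one solutions. It underlies Lagrangian and branch-and-price methods [13, 18]. After subtracting each job's best free profit it is a packing problem, so it can be computed to within $1/n$ in polynomial time [14]. Put

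$$\Gamma(w)=\frac{3}{2\pi^2\beta\,(w+\alpha)}\,\frac{(\log d)^2}{d},$$

where logarithms are natural and the constant $\alpha$, defined in (3), satisfies $0<\alpha\le(1-\theta)/(\beta\theta^2)$. Our first result fixes the scale.

**Theorem 1.** *Let $\tau>0$ and $d\ge d_0(\beta,\theta,\tau)$. For large $m$, with probability at least $1-\tau$,*

$$z_{LP}-z_{IP}\ge(1-\tau)\Gamma(1)\qquad\text{and}\qquad z_{LP}-z_{KN}\ge(1-\tau)\Gamma(4).$$

The second needs a complexity assumption. Call a predicate $P$ on $\mathbb Z_q^K$ *pairwise uniform* if some distribution on its satisfying tuples has uniform, pairwise independent coordinates. A *literal* is a variable plus a constant in $\mathbb Z_q$. A *random formula* has $N$ variables and $\Delta N$ independent constraints, each applying $P$ to uniformly random literals on distinct variables.

Extending Feige [12], Barak, Kindler and Steurer [3] conjectured that no efficient algorithm beats the basic semidefinite relaxation on random formulas. We use only the pairwise uniform case, stated for randomised algorithms.

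**Hypothesis $H_q$.** *For every pairwise uniform $P$ over $\mathbb Z_q$, every $\Delta$ and every $\varepsilon>0$, no randomised polynomial-time algorithm does both of the following: accept a random formula with probability at least $\frac12$ for all large $N$, and never accept a formula in which a fraction $1-\varepsilon$ of the constraints can be satisfied.*

The constants $w_q$ below are defined in Section 4. They satisfy $w_2=48(\log2)^2/\pi^2>2.33$ and $w_q\to4$.

**Theorem 2.** *Assume $H_q$ for some $q\ge2$, and let $\tau>0$ and $d\ge d_0(\beta,\theta,\tau,q)$. Then no polynomial-time bounding algorithm achieves*

$$z_{LP}-\hat z\ge(1+\tau)\Gamma(w_q)$$

*with probability at least $\tau$ for all large $m$. Nor does any polynomial-time algorithm return a proven optimal solution with probability at least $\tau$ for all large $m$.*

Here "proven" means that the algorithm may give up, but never returns a suboptimal solution. The third result is unconditional.

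**Theorem 3.** *Let $\tau>0$ and $d\ge d_0(\beta,\theta,\tau)$. There is $c>0$ such that, for large $m$, with probability at least $1-\tau$ the sum-of-squares relaxation of (1) of degree $\lfloor cn\rfloor$ has value at least $z_{LP}-(1+\tau)\Gamma(4)$.*

So this relaxation closes at most about $(1+\alpha)/(4+\alpha)$ of the integrality gap, which is near $\frac14$ when $\theta$ is near 1. To leading order in $d$ it does no better than the knapsack bound. If $H_q$ holds for all $q$, the same is true of every polynomial-time bounding algorithm.

The reduction uses a special feature of (1): a job of small reduced cost is nearly always contested by just two machines. Given the LP solution, we can rearrange which machines contest which jobs without changing the distribution. We let a formula dictate the rearrangement. A random formula gives a random instance, while a nearly satisfiable one gives an instance whose machines agree on their own near-optimal knapsack solutions.

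Conditioning on the optimal basis comes from [11], and the counting in Section 3 refines that used for knapsack problems in [10, 15]. The separation argument in Lemma 10 follows Austrin and Håstad [1]. Hiding a good solution to obstruct certification appears, for other problems, in [2].

Section 2 studies the LP. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, and Section 6 discusses the restrictions.

## 2. Linear programming preliminaries

Write $k=\log d$, $\delta=d^{-1/3}$ and $\mu=2\beta\theta$. In asymptotic statements $m\to\infty$ first and then $d\to\infty$, and implied constants depend on neither. "Whp" means with probability $1-o(1)$, and *negligible* means $O(d^{-c})$ for every $c$. In probability statements about "machine $i$", the index $i$ is a uniformly random tight machine.

We generate the data as follows. On each machine, job $j$ has *options* $(\gamma,a)$, of cost $\gamma$ and weight $a$. They form a Poisson process of intensity $1/m$ on $(0,\infty)\times[0,1]$. Taking the cheapest option on machine $i$ and setting $c_{ij}=e^{-\gamma/m}$, $a_{ij}=a$ gives exactly the required distribution.

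An *assignment* picks one option for each job. Let $Z_{IP}$ and $Z_{LP}$ be the least costs of integral and fractional assignments that respect the tight capacities. Let $s_j$ be the least cost of a free option of job $j$, which is exponential with rate $1-\theta$. An option of $j$ is *useful* if $\gamma\le s_j$. Any other option can be replaced by the cheapest free one without harm.

Call $m(n-z)$ the *loss* of a solution of (1). Let $W$ be $\sum_j s_j^2/m$ plus the sum of $s_j$ over jobs with two useful options on one machine. Then $EW=O(d)$. Since $0\le\gamma-m(1-e^{-\gamma/m})\le\gamma^2/m$, solutions of (1) and assignments can be converted into each other job by job. The conversion raises no tight load and raises the loss or cost by at most $W$. Thus

$$|m(n-z_{IP})-Z_{IP}|\le W,\qquad |m(n-z_{LP})-Z_{LP}|\le W.\tag{2}$$

Let $n_i$ be the number of useful options on the tight machine $i$, and $Y_i$ the sum of $s_j-\gamma$ over them. Then $n_i$ is asymptotically Poisson with mean $d/(1-\theta)$, and $En_i^2,\,EY_i^2=O(d^2)$. *Emptying* machine $i$, by sending its jobs to their cheapest free options, costs at most $Y_i$.

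Suppose every tight machine charges a price $u$ per unit weight. The net costs of a job's options then form a Poisson process of rate $1-\theta+\theta A(v)$, where $A(v)=\min(1,v/u)$. The least of them exceeds $v$ with probability $S(v)=\exp(-\int_0^v(1-\theta+\theta A))$. If every job takes its best option, a tight machine has expected load $\frac d2\int_0^\infty A^2S$.

Let $\psi$ be the inverse of $t\mapsto\int_0^t(1-\theta+\theta\min(1,t'))\,dt'$. Substituting $y=-\log S$ gives

$$\int_0^\infty A^2S=\int_0^\infty f(\psi(y/u))e^{-y}dy,$$

where $f(t)=t^2/(1-\theta+\theta t)$ on $[0,1]$ and $f=1$ beyond. As $u$ increases, this integral falls from 1 to 0 with negative derivative. We may therefore define $u$ and $\alpha$ by

$$\int_0^\infty A^2S=2\beta,\qquad \alpha=\frac{1-\theta}{\beta\theta}\int_0^\infty AS.\tag{3}$$

The bound on $\alpha$ holds because $\theta\int AS$ is a probability. The best option of job $j$ at this price is its *reference option*, and $\bar v_j$ is its net cost.

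Call the last $\lfloor\sqrt k\rfloor m$ jobs *spare* and the others *main*. Solve the LP for the main jobs alone, with capacities $b$. It is almost surely nondegenerate. Let $\mathcal B$ be its set of basic options and $u_i\ge0$ its dual prices, with $u_i=0$ on free machines.

For every job, main or spare, let $v_j$ be the least value of $\gamma+u_ia$ over its options. An option has *reduced cost* $r=\gamma+u_ia-v_j\ge0$. With $L=\sum_jv_j-b\sum_iu_i$, every fractional assignment $x$ satisfies

$$\operatorname{cost}(x)=L+\sum r\,x+\sum_iu_i\bigl(b-\operatorname{load}_i(x)\bigr).\tag{4}$$

**Lemma 4.** (a) *Given $\mathcal B$, the nonbasic options of the main jobs form independent Poisson processes, with the original intensity restricted to $r>0$.*

(b) *At most $2m$ basic options belong to split jobs. As a function of $\mathcal B$, one can choose a basic option for each main job so that every tight load changes by less than 2.*

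**Proof.** A given finite set of options is the optimal basis exactly when it satisfies conditions involving only itself, and no other option has negative reduced cost at the prices it determines. The Mecke formula for Poisson processes then gives (a).

There are at most $m$ more basic options than main jobs, which gives the count in (b). We round as in Beck and Fiala [4]. Hold fixed the integral variables, and the load of each machine with at least three fractional variables. If $F>0$ variables are fractional, they are subject to at most $F/2+F/3<F$ equations. So we can move until another becomes integral. A load changes only after its machine has at most two fractional variables. □

The chosen option is the job's *home*. The home of a spare job is its option with $r=0$. Let $t_i$ be $b$ minus the load of machine $i$ when all jobs are at home.

A tight machine is *regular* if $|u_i-u|\le2\delta$ and it is home to at most $2d/(1-\theta)$ main jobs. A job is *stable* if its useful tight options all lie on regular machines, and its reference option wins at price $u$ by more than $5\delta$. The home of a stable job is its reference option, and $|v_j-\bar v_j|\le2\delta$. If that home is tight, all other options of the job have $r>\delta$.

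**Lemma 5.** *Always $u_ib\le Y_i$. Machine $i$ is irregular with negligible probability. The expected proportion of unstable jobs is $O(\delta)$, among both the main and the spare jobs.*

**Proof.** Let $x^*$ be the LP solution. If $u_i>0$, summing over the options on machine $i$ gives $u_ib=\sum u_ia\,x^*=\sum(v_j-\gamma)x^*\le Y_i$.

Let $\Lambda_i^\pm$ be the load of main jobs on machine $i$ at the common price $u\pm\delta$. Let $x'$ minimise net cost at the prices $u_i'=\min(u_i,u+\delta)$. Adding the optimality inequalities for $x^*$ and $x'$ gives

$$\sum_i(u_i-u_i')\bigl(\operatorname{load}_i(x^*)-\operatorname{load}_i(x')\bigr)\le0.$$

If $u_i>u_i'$, then $\operatorname{load}_i(x^*)=b$. Also $\operatorname{load}_i(x')\le\Lambda_i^+$, because raising the other prices only attracts jobs to $i$. Hence $\sum_i(u_i-u-\delta)^+(b-\Lambda_i^+)\le0$. The prices $\max(u_i,u-\delta)$ likewise give $\sum_i(u-\delta-u_i)^+(\Lambda_i^--b)\le0$. Therefore, summing over tight machines,

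$$\sum_i(|u_i-u|-\delta)^+\le\sum_i\Bigl[\frac{Y_i}{b}(\Lambda_i^+-b+1)^++u\,(b+1-\Lambda_i^-)^+\Bigr].$$

Each $\Lambda_i^\pm$ is a sum of independent variables in $[0,1]$, with mean $b\mp\Theta(d\delta)$. By the Chernoff and Cauchy–Schwarz inequalities, each term on the right has expectation $\exp(-\Omega(d^{1/3}))$. Since machine $i$ is home to at most $n_i$ jobs, the second claim follows.

A job's winning margin is at most $5\delta$ with probability at most $5\delta$. By Cauchy–Schwarz, the expected number of useful options on irregular machines is a negligible multiple of $m$. This gives the third claim. □

The *challenger* of a main job is its nonbasic option of least reduced cost $r$, and the job's *level* is $\lceil dr\rceil$. Suppose one of its home and challenger is on the tight machine $i$ and the other is free. Then sending the job to its challenger is a *private move* of $i$. The *signed weight* of the move is the resulting change in the load of $i$.

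We use the following theorem of Lueker [17]. There is a constant $C$ such that, for $0<h<\frac12$, given at least $C\log(1/h)$ independent uniform variables on $[-1,1]$, with probability at least $1-h$ every point of $[-\frac12,\frac12]$ is within $h$ of a subset sum.

**Lemma 6.** *Let $(\ell,h)$ be $(k^{3/4},k^{-24})$ or $(k^2,d^{-10})$. With probability $1-O(h)$, we have $|t_i|\le\ell^{0.8}$, machine $i$ has $O(\ell)$ private moves of level at most $\ell$, and the subset sums of their signed weights meet every interval of length $h$ in $[-\ell^{0.9},\ell^{0.9}]$.*

**Proof.** We may assume $i$ is regular. Its main load is then within 2 of $b$. Its number of useful spare options is asymptotically Poisson with mean $O(\sqrt k)$, which gives the bound on $t_i$.

With probability tending to 1 as $m\to\infty$, there are $\Omega(n)$ main jobs with a free home and $v_j\ge u+1$. Indeed, any job whose cheapest option is free and costs at least $u+1$ qualifies.

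Condition on $\mathcal B$. Each such job independently gives $i$ a private move of level at most $\ell$ with probability $\Theta(\ell/n)$, and the weight is uniform on $[0,1]$. Each main job at home on $i$ independently gives one with probability $\Theta(\ell/d)$, and these jobs weigh at least $b-2$ in total. So with probability $1-e^{-\Omega(\ell)}$ there are $O(\ell)$ moves in all. They include $\Omega(\ell)$ with independent uniform weights, and negative ones of total weight $-\Omega(\ell)$.

Arrange $O(\log(1/h))=o(\ell)$ of the uniform weights in pairs. With probability $\frac12$, the difference within a pair is a uniform sample from $[-\frac12,\frac12]$. Consider the sums that take one weight from each pair. Two applications of Lueker's theorem show that, with probability $1-O(h)$, they come within $h/4$ of every point of some unit interval. The remaining moves translate this interval, in steps of at most 1, a distance $\Omega(\ell)$ in either direction. □

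**Corollary 7.** *Always $Z_{LP}\ge L$, and whp $Z_{LP}=L+o(mk^2/d)$.*

**Proof.** The first claim follows from (4). For the second, start with all jobs at home. A machine satisfying a case of Lemma 6 can be filled exactly by fractional private moves, at reduced cost $O(\ell^2/d)$. Use the first case where possible, and otherwise the second. Empty each remaining machine, which then accounts for at most $u_ib+Y_i\le2Y_i$. The expected excess over $L$ is $O(mk^{3/2}/d)$. □

## 3. Proof of Theorem 1

Take $\omega=1$ for the integer program and $\omega=2$ for the knapsack bound. Put

$$T=\frac{6k}{\pi^2\mu(\omega^2+\alpha)d},\qquad\text{so that}\qquad\tfrac12T\theta mk=m\Gamma(\omega^2).$$

Define $\Psi$ as a sum over the nonbasic options of main jobs. An option contributes $\omega\log(1+e^{-r/(\omega T)})$ if both it and the job's home are tight. It contributes $\log(1+e^{-r/T})$ if exactly one of them is.

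**Lemma 8.** *Whp $\Psi=(\frac12+o(1))\theta mk$.*

**Proof.** Given $\mathcal B$, job $j$ has free options at rate $1-\theta$ in $r$. It has tight options at rate $m^{-1}\sum_{i\le\theta m}\min(1,(v_j+r)/u_i)\le1$. By Lemma 5, whp this equals $\theta A(\bar v_j)+o(1)+O(r)$ for all stable jobs, and only $o(n)$ jobs are unstable.

Apply the law of large numbers to the reference options. Up to an error $(o(1)+O(r))n$, the two kinds of contribution occur at total rates

$$n\theta^2\int A^2S=\theta\mu n\qquad\text{and}\qquad 2n\theta(1-\theta)\int AS=\alpha\theta\mu n.$$

Since $\int_0^\infty\log(1+e^{-s})\,ds=\pi^2/12$, the conditional mean of $\Psi$ is asymptotic to $\frac{\pi^2}{12}T\theta\mu(\omega^2+\alpha)n=\frac12\theta mk$. As $\Psi$ is a Poisson sum of bounded terms, its conditional variance is $O(mk)$. □

Call a tight machine *ordinary* if it is regular, is home to a stable spare job, and has at most $k^{2/3}$ useful spare options. Whp all but $o(m)$ tight machines are ordinary. Let $\mathcal F$ denote all the data except the weights of spare options, and fix a small $\eta>0$.

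*The integer program.* Let $g=(1-\eta)m\Gamma(1)$. The number of ways to give the main jobs useful options of total reduced cost at most $g$ is at most

$$e^{g/T}\prod_j\sum_{\text{useful}}e^{-r/T}\le e^{g/T+\Psi+O(m)}=\exp\bigl((1-\tfrac\eta2+o(1))\theta mk\bigr).$$

Whp the spare jobs can be given useful options in only $e^{O(m\sqrt k)}$ ways. The resulting list of candidate assignments is determined by $\mathcal F$.

Suppose $Z_{IP}\le L+g$. By (4), an optimal assignment is a candidate. In it, at most $g/\delta=o(m)$ stable jobs leave tight homes, and only $O(m/k)$ regular machines have slack above $k^3/d$. So at least $(1-\eta/4)\theta m$ tight machines carry a spare job and have slack in $[0,k^3/d]$.

Given $\mathcal F$, a fixed candidate has this property with probability at most $2^m(k^3/d)^{(1-\eta/4)\theta m}$. The union bound shows that whp $Z_{IP}>L+g$.

*The knapsack bound.* Put $\lambda_j=0$ if job $j$ is split or has a free home. Otherwise let $\lambda_j$ be the minimum, over its options other than home, of $r$ for a free option and $r/2$ for a tight one. Then $v_j+\lambda_j\le s_j$.

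Relax the assignment equations with multipliers $v_j+\lambda_j$. The calculation behind (4) gives

$$m(n-z_{KN})+W\ge L+\sum_{i\le\theta m}G_i,$$

where

$$G_i=\min_X\Bigl[\sum_{\text{homes on }i,\ \notin X}\lambda_j+\sum_{\text{other options}\,\in X}(r-\lambda_j)+u_i\operatorname{slack}(X)\Bigr].$$

Here $X$ ranges over sets of useful options on $i$ of weight at most $b$. Thus each option has a non-negative penalty, $\lambda_j$ or $r-\lambda_j$, for changing its status.

Let $\Psi_i$ be the sum of $\log(1+e^{-\text{penalty}/T})$ over the main options on $i$. The definition of $\lambda_j$ and Lemma 4(b) give $\sum_i\Psi_i\le\Psi+O(m)$. Put $g_i=T((1-\eta)k-\Psi_i)$. At most $d^{1-\eta}$ sets of main options have total penalty at most $g_i$, and $\mathcal F$ determines them.

If $i$ is ordinary and $G_i<g_i$, the minimising $X$ contains a spare option, since dropping a stable home costs at least $\delta/2>Tk$. Also $X$ has slack at most $k^3/d$. Given $\mathcal F$, such an $X$ exists with probability at most $2^{k^{2/3}}d^{1-\eta}k^3/d=o(1)$.

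Hence whp $G_i\ge g_i$ for all but $o(m)$ machines. As $G_i\ge0$ and $g_i\le Tk$,

$$\sum_iG_i\ge T\bigl((1-\eta-o(1))\theta mk-\Psi\bigr)=(1-2\eta-o(1))\,m\Gamma(4).$$

Theorem 1 now follows from (2) and Corollary 7. □

## 4. Proof of Theorem 2

Let $H(p)=-p\log p-(1-p)\log(1-p)$. For $s>0$, let $p_q(s)$ maximise $H(p)-sp$ over $p\in\{0,1/q,\dots,1\}$. This is a step function of bounded support, with values at most $\frac12$. Let $J_q$ be the integral of the maximum over $s>0$, and define

$$w_q=48J_q/\pi^2.$$

Then $J_2=(\log2)^2$, and $J_q\to\pi^2/12$ by dominated convergence. Using one value $p\in[\frac13,\frac12]$ gives $J_q\ge H(p)^2/(2p)>0.4$, so $w_q>1$ for all $q$. The maximum has derivative $-p_q$, so

$$\int_0^\infty s\,p_q(s)\,ds=J_q,\qquad\int_0^\infty H(p_q(s))\,ds=2J_q.\tag{5}$$

Fix a small $\eta>0$ and a large integer $q'$. Redefine $T$, and define $C_0$, by

$$\kappa=\mu(4J_q+\alpha J_{q'}),\qquad T=\frac{(1+\eta)k}{2\kappa d},\qquad C_0=\kappa dT^2.$$

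We take $q'$ so large that $\theta C_0\le(1+\eta)^3\Gamma(w_q)$.

Let $\hat v_j=\min(\delta\lfloor v_j/\delta\rfloor,u+1)$. A main job of level $l$ is a *link* if

(i) its home and its challenger are both tight;

(ii) $p_q(l/(2dT))>0$; and

(iii) the challenger's machine $i'$ and weight $a'$ satisfy $u_{i'}a'\le\hat v_j$.

The *class* of a link is $(l,\hat v_j)$. The number of classes is bounded independently of $m$. A link has two *ends*. Its *tail* is at the home machine, with signed weight minus the home weight. Its *head* is at $i'$, with signed weight $a'$.

The *moves* of a machine are its ends and its private moves of level at most $k^2$. An end $e$ of level $l$ has *charge* $l/(2d)$ and *bias* $p_e=p_q(l/(2dT))$. A private move has charge $l/d$ and bias $p_e=p_{q'}(l/(dT))$.

**Lemma 9.** *Record each move of machine $i$ by its kind, level and signed weight $\xi$. The resulting list is within total variation distance $O(\delta k^2)$ of a Poisson process. At each admissible level, this process has intensity*

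$$\theta\int_{u|\xi|}^\infty AS\ \ \text{for ends},\qquad(1-\theta)\int_{u|\xi|}^\infty S\ \ \text{for private moves}\qquad(|\xi|\le1).$$

*These are even functions of bounded variation, with integrals $2\mu$ and $\alpha\mu$.*

**Proof.** Given $\mathcal B$, the challengers are independent. That of job $j$ has density $(1-O(r))/m$ in $(r,a)$ on each machine $i'$, in the region $u_{i'}a\le v_j+r$.

So a job gives machine $i$ a move with probability $O(k^2/d)$ if it is at home there, and $O(k^2/n)$ otherwise. The probability that some link has both ends at $i$ vanishes as $m\to\infty$. By Le Cam's inequality, the list is within expected distance $O(k^4/d)$ of a Poisson process with the conditional mean intensity $\mathcal M$.

Define $\bar{\mathcal M}$ in the same way from the reference options. That is, replace every tight price by $u$, replace $v_j+r$ and $\hat v_j$ by $\bar v_j$, and drop the factor $1-O(r)$.

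If $i$ is regular, this changes the contribution of a stable job by $O(\delta+\iota)$ times the bounds just given, where $\iota$ is the fraction of irregular machines. Machine $i$ is the home or reference machine of $O(\delta d)$ unstable jobs in expectation. Lemma 5 therefore gives $E\|\mathcal M-\bar{\mathcal M}\|=O(\delta k^2)$. This also bounds the distance between the two mixed Poisson processes.

The reference options are independent. Each has density $S(v)/m$ in $(v,a)$ on every machine, restricted to $ua\le v$ on the tight ones. By the law of large numbers, the part of $\bar{\mathcal M}$ with $\xi>0$ converges in $L^1$ as $m\to\infty$. The process with $\xi<0$ is a superposition of at most $n$ independent processes. Each has one point with probability $O(k^2/n)$ and more with probability $O(k^4/(dn))$, so the superposition is within $O(k^4/d)$ of Poisson.

Integrating over $v$ gives the stated intensity for both signs of $\xi$, up to a factor $1-O(\sqrt k/d)$ from omitting the spare jobs. The integrals follow from (3). □

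A *pattern* of a machine is a subset of its ends. A *completion* for the target $t$ adds private moves of level at most $k^2$, so that the total signed weight lies in $[t-1/d,t]$. The pattern is *cheap* if some completion has total charge, including that of the pattern, at most $(1+\eta)C_0$.

A list of moves is *$t$-balanced* if some distribution on its cheap patterns includes each end $e$ with probability $p_e$, pairwise independently. Machine $i$ is *sound* if it is regular, has at most $k^3$ moves, and every pattern has a completion for $t_i$. It is *good* if it is sound and $t_i$-balanced.

**Lemma 10.** *Machine $i$ is sound with probability $1-O(d^{-10})$, and good with probability $1-O(k^{-3.4})$.*

**Proof.** Given $\mathcal B$, the number of ends at a regular machine is a sum of independent bounded variables with mean $O(k)$. It exceeds $k^{1.6}$ with negligible probability. Soundness then follows from the second case of Lemma 6.

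Next fix $t$ with $|t|\le k^{0.6}$. We show that the Poisson list of Lemma 9 is $t$-balanced with probability $1-O(k^{-4})$.

Put $h=k^{-24}$, and call the private moves of level at most $k^{3/4}$ the *reserve*. By Lemmas 6 and 9, we may condition on a reserve having the properties in Lemma 6. Its total charge is $O(k^{3/2}/d)=o(C_0)$.

Choose a set $\mathcal R$ with exactly one point in each interval $[jh,(j+1)h)$, $j\in\mathbb Z$. We can arrange that every point of $\mathcal R$ in $[-k^{2/3},k^{2/3}]$ is a subset sum of the reserve.

Call the other moves of positive bias *active*. By (5),

$$E\sum_{\text{active}}H(p_e)\sim2\kappa dT=(1+\eta)k,\qquad E\sum_{\text{active}}p_e\operatorname{charge}(e)\sim C_0.$$

Let $\nu_0$ be the product measure, with means $p_e$, on zero-one vectors $y$ indexed by the active moves. Let $\mathcal Y$ consist of those $y\ne0$ with $\nu_0(y)\le1/d$ and charge at most $(1+\eta/2)C_0$.

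By the Chernoff and Hoeffding bounds, with probability $1-e^{-\Omega(k)}$ there are $O(k)$ active moves and $\nu_0(\mathcal Y)=1-e^{-\Omega(k)}$. Condition on kinds and levels for which this holds. The active weights $\xi_e$ remain independent, with even densities of bounded variation.

Put $\rho=1/(dh)$, and define

$$R_y=\bigl|\mathcal R\cap[t-\xi\cdot y-1/d,\ t-\xi\cdot y]\bigr|\le2.$$

If $y_e=1$, integrating over $\xi_e$ produces Riemann sums of mesh $h$ for its density. Hence

$$E(R_y\mid\text{all weights except }\xi_e)=\rho(1+O(h)).\tag{6}$$

Distinct $y,y'\in\mathcal Y$ differ in some coordinate, so two uses of (6) give $ER_yR_{y'}=\rho^2(1+O(h))$.

Let $\nu$ give mass $\nu_0(y)R_y/\rho$ to each $y\in\mathcal Y$. For any fixed function $F=O(1)$, the sum $\nu(F)$ has mean $\nu_0(F)+O(h)$ and variance $O(h)+O(1/(d\rho))=O(h)$.

Let $\nu'$ be the restriction of $\nu$ to $|\xi\cdot y|\le k^{0.6}$. By (6) and Hoeffding's inequality, the expected mass removed is $e^{-\Omega(k^{0.2})}$. Therefore

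$$E|\nu'(F)-\nu_0(F)|=O(k^{-12}).\tag{7}$$

Every $y$ in the support of $\nu'$ can be completed from the reserve, so its ends form a cheap pattern.

For an end $e$, put $\chi_e=(y_e-p_e)/\sqrt{p_e(1-p_e)}$. There are $O(k^4)$ products of at most four of these functions, allowing repetitions and the empty product. By (7) and Markov's inequality, with probability $1-O(k^{-4})$ the measures $\nu'$ and $\nu_0$ agree to within $k^{-4}$ on all of them.

Suppose that they do, but the list is not $t$-balanced. For each cheap pattern form the vector of all $\chi_e$ and all $\chi_e\chi_{e'}$ with $e<e'$. The origin lies outside the convex hull of these vectors. So some linear combination $Q$ of these orthonormal functions, with $\nu_0(Q^2)=1$, is positive on every cheap pattern.

The coefficients of $Q$ have absolute sum $O(k)$. Thus $|Q|=O(k)$, $\nu'(Q)=O(k^{-3})$ and $\nu'(Q^2)=1-O(k^{-2})$. But positivity gives $\nu'(Q^2)\le O(k)\,\nu'(Q)$, a contradiction. This proves the claim for fixed $t$, and Lemma 9 transfers it to the actual list.

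Finally we treat the random target. Let $\zeta$ be the weight of the spare jobs' reference options on machine $i$. It is independent of the main jobs, and has a bounded density apart from an atom of mass $e^{-\Omega(\sqrt k)}$ at zero. Except with probability $O(\delta\sqrt k)$, $t_i$ is a function of the main jobs minus $\zeta$. Also $|t_i|\le k^{0.6}$ with probability $1-O(h)$. Integrating the bound $O(k^{-4})$ over $|t|\le k^{0.6}$ completes the proof. □

**Lemma 11.** *Let $\varepsilon=d^{-10}$. There is a pairwise uniform predicate $P$ over $\mathbb Z_q$, independent of $m$, for which the following holds for every large enough constant $\Delta$. A randomised construction turns a formula with $\theta m$ constraints on $N=\lceil\theta m/\Delta\rceil$ variables into an instance of (1) and a number $Z^*$, so that:*

(a) *if the formula is random, the instance has exactly our distribution, and whp $Z^*\le m(n-z_{LP})+(1+\eta)^5m\Gamma(w_q)$;*

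(b) *if some $\sigma\in\mathbb Z_q^N$ violates at most $\varepsilon m$ constraints, the instance has a solution of loss at most $Z^*$.*

**Proof.** Let $P$ be the conjunction, on disjoint blocks of arguments, of all pairwise uniform predicates of arity at most $k^3$. It is itself pairwise uniform. Generate Poisson data independently of the formula, and classify the machines as above.

*Predicates.* Say that a symbol of $\mathbb Z_q$ *selects* the end $e$ if it lies in $\{0,\dots,qp_e-1\}$. For a good machine $i$, let $P_i$ be the predicate, with one argument per end, stating that the selected pattern is cheap.

This predicate is pairwise uniform. To see this, draw a pattern from the balancing distribution. Then draw each symbol independently and uniformly from those consistent with the pattern.

*Labels.* Associate the $i$th constraint with tight machine $i$. Let $p^*=O(1/N)$ be the probability that a tuple of independent uniform literals, of the arity of $P$, repeats a variable. Independently with probability $p^*$, replace each constraint's tuple by a random one conditioned to have a repeat. For a random formula, this makes all literals independent and uniform.

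Label the ends of a good machine with the literals in the block $P_i$ of its constraint. Give all other ends fresh uniform literals.

*Rearrangement.* Within each class, choose a random largest matching of tails to heads with equal labels. Match the remaining tails and heads of the class at random. Each link now takes the challenger machine $i'$ and weight $a'$ of its new head, while keeping its reduced cost $r$. The new option has cost $v_j+r-u_{i'}a'$, which is positive by (iii).

This leaves unchanged $\mathcal B$, $L$, the $t_i$ and every machine's list of moves. The output is the instance of (1) defined by the rearranged data.

Let $V$ be the set of machines with a replaced constraint, or with an end matched to a different label. Let $K_i$ be the number of ends at $i$. Using the rearranged data, put $D_i=K_i+2Y_i$ and

$$B_i=\begin{cases}(1+\eta)C_0+u_i/d,&i\text{ good},\\ (k^5+u_i)/d,&i\text{ sound but not good},\\ D_i,&\text{otherwise},\end{cases}$$

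$$Z^*=L+W+\sum_iB_i+\Bigl((\varepsilon m+|V|)\sum_iD_i^2\Bigr)^{1/2},$$

with sums over the tight machines.

*Proof of* (a). Given the Poisson data, the labels are independent and uniform. By symmetry, the matchings in the various classes are then independent uniform permutations.

Now condition on $\mathcal B$, on which jobs are links, on their challengers' reduced costs, and on all the other options. By Lemma 4(a), the pairs $(i',a')$ in a class $(l,\hat v)$ are independent and uniform on the same set $\{u_{i'}a'\le\hat v\}$. Permuting them preserves the distribution.

For one class and one literal, the difference between the numbers of heads and tails has mean zero and variance at most $2n/(qN)$. So each class has at most $\sqrt{2qNn}$ mismatched links in expectation. Hence $E|V|\le\varepsilon m$ once $\Delta$ is large in terms of $d$.

Since $ED_i^2=O(d^2)$, the last term of $Z^*$ has expectation $O(md^{-4})$. By Lemma 10, the machines that are not good contribute $O(mk^{1.6}/d)$ in expectation. The good ones contribute at most $(1+\eta)^4m\Gamma(w_q)+O(m/d)$. Finally $L\le m(n-z_{LP})+W$, and (a) follows from Markov's inequality.

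*Proof of* (b). Start with all jobs at home. Move a link to its challenger exactly when its two labels agree and their value under $\sigma$ selects it. Both ends have the same bias, so this is unambiguous.

A sound machine outside $V$ now sees the pattern selected by its own labels. If its constraint is satisfied, complete that pattern, cheaply if the machine is good. Private moves of different machines involve different jobs, so there is no conflict. Then empty all other tight machines. The result is feasible.

Apply (4) just before the emptying. The charges cover all reduced costs, so a completed machine accounts for at most $B_i$. Any other accounts for at most $K_i+u_ib+Y_i\le D_i$, including the cost of emptying it. After conversion to a solution $x(\sigma)$ of (1),

$$\operatorname{loss}(x(\sigma))\le L+W+\sum_iB_i+\sum_{i\in V}D_i+\sum_{i\notin V}D_i\,\mathbf 1\{\sigma\text{ violates constraint }i\}.\tag{8}$$

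The Cauchy–Schwarz inequality gives (b). □

The construction runs in polynomial time. For job $j$ it needs only the options of cost at most $s_j+1$ and the next option on each machine. Classifying a machine with at most $k^3$ moves is a computation of bounded size.

The finitely many thresholds can be taken rational, and real numbers generated digit by digit. Each decision is the sign of one of $2^{\mathrm{poly}(n)}$ integer polynomials, of polynomial degree, in continuously distributed data. Polynomially many digits therefore settle all decisions, and all output digits that are read, with probability tending to 1. In the remaining cases we reject the formula.

Now suppose a bounding algorithm violates the first claim of Theorem 2. Choose $\eta$ with $(1+\eta)^5<1+\tau$, and take $\Delta/\theta$ integral and $m=\Delta N/\theta$. Given a formula, run the construction and the algorithm, and accept if $m(n-\hat z)>Z^*$.

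By (b), we never accept a formula in which a fraction $1-\varepsilon$ of the constraints can be satisfied. By (a), for large $d$ we accept a random formula with probability at least $\tau/2$.

Split a formula of density $\lceil2/\tau\rceil\Delta$ into $\lceil2/\tau\rceil$ equal parts, and accept it if some part is accepted. This raises the acceptance probability above $\frac12$ and contradicts $H_q$, with $\varepsilon/\lceil2/\tau\rceil$ in place of $\varepsilon$.

An algorithm for proven optima is also a bounding algorithm, returning $n$ when it gives up. As $\Gamma(1)/\Gamma(w_q)$ is a constant greater than 1, the second claim follows from the first and Theorem 1, both applied with a smaller $\tau$. □

## 5. Extension to sum-of-squares relaxations

The relaxation of degree $D$ maximises $\tilde Ez$ over linear functionals $\tilde E$ on polynomials in $x$ of degree at most $D$. We require $\tilde E1=1$. Within the degree bound, $\tilde E$ must vanish on multiples of $x_{ij}^2-x_{ij}$ and of the assignment equations. It must also be non-negative on $f^2$ and on $f^2\,(b_i-\sum_ja_{ij}x_{ij})$.

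We use the following case of the main theorem of Kothari, Mori, O'Donnell and Witmer [16], which they prove for any finite alphabet. Fix $q$, a pairwise uniform $P$, $\Delta$ and $\tau'>0$. There is $c'>0$ such that, for large $N$, with probability at least $1-\tau'$ a random formula admits a linear functional $\mathcal E$ with these properties:

- it is defined on sums of functions of at most $2c'N$ variables, and $\mathcal E1=1$;
- $\mathcal Ef^2\ge0$ whenever $f$ is a sum of functions of at most $c'N$ variables;
- it vanishes on the indicator that any given constraint is violated.

**Proof of Theorem 3.** Choose $q$ and $\eta$ with $(1+\eta)^5\Gamma(w_q)\le(1+\tau)\Gamma(4)$, and apply Lemma 11 to a random formula. We carry $\mathcal E$ through the reduction, in the manner of Tulsiani [19].

The solution $x(\sigma)$ is defined and feasible for every $\sigma$. Each of its coordinates depends on a number of variables bounded independently of $m$. Since $N=\Omega(n)$ for fixed $d$, we may put $\tilde Ef=\mathcal Ef(x(\sigma))$ for polynomials of degree at most $cn$, with $c>0$ small.

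The equations of (1) hold identically in $\sigma$. The slack of a tight machine is a non-negative function of boundedly many variables, and hence the square of such a function. The slack of a free machine is $\sum_j(1-a_{ij}x_{ij})$, a sum of such squares. So $\tilde E$ is feasible.

Inequality (8) is the sum of the identity (4), one inequality for each machine, and one for each job. Each of these inequalities involves at most $\max_iK_i$ variables plus a constant. This is $o(N)$ with probability tending to 1 as $m\to\infty$, since $E\sum_iK_i^2=O(d^2m)$. Thus $\mathcal E$ respects each of them.

The last sum in (8) vanishes under $\mathcal E$. Hence $m(n-\tilde Ez)\le Z^*$, and Lemma 11(a) completes the proof. □

## 6. Final remarks

(1) Under $H_2$, the algorithmic theorem of [11] cannot hold with a running time polynomial in both $m$ and $n$. The reduction has $n=O(N)$, so an exponential lower bound for random formulas would also transfer. We do not settle the range where $m\to\infty$ but $m=o(n)$. There the predicates have growing arity, and $H_q$ does not apply.

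(2) The fraction of free machines may be any positive constant, but our proof needs it to be positive. Without private moves, all patterns that fill a machine satisfy a nearly exact linear equation, which rules out pairwise independence. The case $\theta=1$ is open.

(3) The lower bounds concern proofs of optimality, as does the theorem of [11]. They do not exclude a heuristic that usually finds an optimal solution without certifying it.
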